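# The noise floor of stochastic quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, a stochastic optimizer stalls at an error level set by the variance of its gradients. Liu and Owen (2021) bound this level for quasi-Newton methods under Monte Carlo or randomized quasi-Monte Carlo sampling. Their bound is proportional to the condition number $\kappa$, a factor that is removable for stochastic gradient descent (SGD). We prove that it is not removable for stochastic L-BFGS. For every memory size and update interval, there is a strongly convex problem on which that algorithm starts at the optimum and drifts to an optimality gap of order $\kappa$ times that of SGD. This happens even though the curvature pairs are exact and, with high probability, every L-BFGS matrix is as close as we like to the identity. We then determine, up to constants, the worst-case noise floor for uniformly well-conditioned matrices that change every $B$ steps. It is quadratic in the relative spread of their eigenvalues, and for large $B$ it decays like $1/B$ down to the SGD level.

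## 1 Introduction

Variational Bayes and simulation optimization both call for minimizing an expectation $F(\theta)=\mathbb E(f(z;\theta))$ over $\theta\in\mathbb R^d$. A stochastic quasi-Newton method does this with steps

$$
\theta_{k+1}=\theta_k-\alpha H_k\bigl(\nabla F(\theta_k)+e_k\bigr),\qquad k\ge0. \tag{1}
$$

Here $H_k$ approximates the inverse Hessian, and $e_k$ is the error in a gradient estimate based on $n$ fresh Monte Carlo (MC) or randomized quasi-Monte Carlo (RQMC) points. Taking $H_k=I$ gives SGD.

Suppose that $F$ is $c$-strongly convex with $L$-Lipschitz gradient, minimizer $\theta^*$ and minimum $F^*$. Suppose also that $e_k$ has total variance at most $M$ and that $h_1I\preccurlyeq H_k\preccurlyeq h_2I$. We write

$$
\kappa=\frac Lc,\qquad h=\frac{h_1+h_2}2,\qquad \delta=\frac{h_2-h_1}{h_2+h_1}.
$$

For $\alpha\le h_1/(Lh_2^2)$, Theorem 4.1 of Liu and Owen (2021) gives

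$$
\mathbb E(F(\theta_K)-F^*)\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{h_2^2}{2h_1}\,\alpha\kappa M. \tag{2}
$$

Their Theorem 4.2 bounds the limiting value of $\mathbb E\|\theta_K-\theta^*\|^2$ by $M/L^2$. It requires $\delta<1/\kappa$ and a smaller step size.

We call the part of the error that does not decay with $K$ the noise floor. It is the part that RQMC improves, and it determines how large $n$ must be. The factor $\kappa$ in the floor of (2) looks like an artifact of the proof. The same factor appears in a standard bound for SGD (Bottou et al., 2018), where an argument based on distances replaces it by a constant for the time-averaged gap. One might expect the same for L-BFGS, at least when its matrices are nearly constant.

Our first contribution is to show that the factor is real. The stochastic L-BFGS algorithm studied by Liu and Owen, run with the constant step size of (2), attains a gap of order $\alpha\kappa M$ on a problem where SGD has expected gap at most $\alpha M$. Small changes in $H_k$ convert symmetric noise into a steady drift along a direction of low curvature.

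Our second contribution is to find how far the two bounds can be improved. In the algorithm, $H_k$ changes only once every $B$ steps, and neither bound uses this. For bounded $h_2/h_1$, we show that the worst-case floor for the time-averaged gap has exact order

$$
\mathcal N=\alpha hM+\delta^2\,\frac Mc\,\min\Bigl\{\alpha hL,\frac1B\Bigr\}. \tag{3}
$$

The worst-case floor for $\mathbb E\|\theta_K-\theta^*\|^2$ has exact order $\mathcal N/c$. No relation between $\delta$ and $\kappa$ is needed.

The paper proceeds as follows. Section 2 specifies the algorithm and reviews related work. Section 3 shows how RQMC produces the noise in our examples. Section 4 states the theorems, and Section 5 describes the examples behind the lower bounds. Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Quasi-Newton optimization

### 2.1 L-BFGS

Given a pair $(s,y)$ with $s^\top y>0$, the BFGS update is

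$$
H\leftarrow\Bigl(I-\frac{sy^\top}{s^\top y}\Bigr)H\Bigl(I-\frac{ys^\top}{s^\top y}\Bigr)+\frac{ss^\top}{s^\top y}.
$$

L-BFGS with memory $m$ starts from $\gamma I$ and applies this update for the latest $m$ pairs, oldest first, or for all pairs if there are fewer than $m$. The usual scale is $\gamma=s^\top y/y^\top y$, computed from the newest pair. Our results hold for that choice and also for $\gamma=1$.

Let $S$ and $Y$ have the stored vectors $s_j$ and $y_j$ as columns. Let $R$ be the upper triangle of $S^\top Y$, including its diagonal $D$. Byrd et al. (1994) show that the resulting matrix is

$$
H=\gamma I+SR^{-\top}(D+\gamma Y^\top Y)R^{-1}S^\top-\gamma SR^{-\top}Y^\top-\gamma YR^{-1}S^\top. \tag{4}
$$

### 2.2 Stochastic quasi-Newton

The SQN method of Byrd et al. (2016), which Liu and Owen combine with RQMC, forms one pair every $B$ steps. With iterates numbered from zero, put

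$$
\bar\theta_t=\frac1B\sum_{k=tB}^{tB+B-1}\theta_k,\qquad s_t=\bar\theta_t-\bar\theta_{t-1}\quad(t\ge1).
$$

The vector $y_t$ estimates either $\nabla^2F(\bar\theta_t)s_t$ or $\nabla F(\bar\theta_t)-\nabla F(\bar\theta_{t-1})$, using one separate sample. We allow both versions. Pair $t$ is first used at step $(t+1)B$, and $H_k=I$ until a pair is available. A pair with $s_t=0$ is skipped. Below, SQN means iteration (1) with these matrices.

### 2.3 Literature review

Buchholz et al. (2018) analyze RQMC with constant step SGD, and Liu and Owen (2021) extend that analysis to changing matrices. For SGD itself, a mean squared error floor of order $\alpha M/c$ is standard; see Needell et al. (2016). Dieuleveut et al. (2020) expand the bias of constant step SGD on nonquadratic objectives. Vary et al. (2026) give lower bounds for a fixed preconditioner. An and Huo (2026) study how quickly a changing preconditioner must stabilize to preserve the central limit theorem for averaged iterates. We know of no earlier lower bound that matches (2) for SQN, and no earlier version of (3).

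Adaptive methods can be biased when the preconditioner and the gradient share a sample (Reddi et al., 2018; Nayak et al., 2026). That source of bias is absent here, because $H_k$ is fixed before $e_k$ is drawn. Asl and Overton (2021) show that deterministic L-BFGS can fail on nonsmooth functions, whereas our objectives are smooth.

The principle behind our examples is familiar from Brownian ratchets, which turn unbiased fluctuations into directed motion (Reimann, 2002). It is also the reason that Langevin samplers with a state-dependent metric need a correction term (Ma et al., 2015), an issue that Şimşekli et al. (2016) address for L-BFGS. What we add is a proof that the SQN recursion creates such a drift, at the largest order in $\alpha$ and $\kappa$ that (2) permits.

Our upper bound uses a Moreau envelope as a potential, as in Davis and Drusvyatskiy (2019). It also uses the moving comparison point of Zamani and Glineur (2023) and Liu and Zhou (2024).

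## 3 Scrambled net sampling

Our examples need only additive noise built from independent random signs. Such noise arises from RQMC at any sample size $n$ that is a power of 2.

Take the first $n$ Sobol' points with the nested uniform scramble of Owen (1995). In each coordinate, exactly one point falls in $[0,1/n)$, and it is uniformly distributed there. Different coordinates are scrambled independently. Let $\chi$ equal $n$ on $[0,1/(2n))$, equal $-n$ on $[1/(2n),1/n)$, and vanish elsewhere. The sample averages of $\chi$ over the different coordinates are then independent uniform signs.

For fixed vectors $b_j\in\mathbb R^d$, consider

$$
f(z;\theta)=F(\theta)+\sum_j\chi(z_j)\,b_j^\top\theta. \tag{5}
$$

This has mean $F(\theta)$. With a fresh scramble at each step, the errors are IID copies of $\sum_j\pm b_j$. The case $n=1$ is plain MC. Every $f(z;\cdot)$ has the same Hessian as $F$, so both versions of $y_t$ are exact, whatever sample is used for them.

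## 4 Theoretical guarantees

Let $\mathcal F_k$ contain all randomness used before the gradient sample of step $k$ is drawn. Both $\theta_k$ and the symmetric matrix $H_k$ are $\mathcal F_k$-measurable, and $\theta_0$ is not random.

**Assumption 1.** We use the conditions under which (2) is proved.

(a) $F$ is $c$-strongly convex on $\mathbb R^d$.

(b) $\nabla F$ is $L$-Lipschitz.

(c) $\mathbb E(e_k\mid\mathcal F_k)=0$ and $\mathbb E(\|e_k\|^2\mid\mathcal F_k)\le M$ for all $k$.

**Theorem 1 (SQN attains the factor $\kappa$).** *For all integers $m,B\ge1$ and every $\delta\in(0,1)$, there are $a>0$ and $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $\kappa\ge1/(a\alpha)$ and $M>0$. Then there is a problem of the form (5), in dimension $d=2+\lceil12\alpha^{-4}\log\kappa\rceil$, that satisfies Assumption 1 with $L=1$ and $c=1/\kappa$. For this problem and some $K\le\kappa/\alpha$, the following hold when $\theta_0=\theta^*$.*

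*(a) With probability at least $1-1/\kappa$, the SQN matrices satisfy $(1-\delta)I\preccurlyeq H_k\preccurlyeq(1+\delta)I$ for all $k<K$.*

*(b) With probability at least $a$, the event in (a) occurs and $F(\theta_K)-F^*\ge a\,\alpha\kappa M$. In particular,*

$$
\mathbb E(F(\theta_K)-F^*)\ge a^2\,\alpha\kappa M.
$$

*(c) SGD with the same step size and noise has $\mathbb E(F(\theta_k)-F^*)\le\alpha M$ for all $k$.*

*Proof.* See Appendix A.1. ∎

**Remark 1.** Suppose that SQN is safeguarded by using $I$ whenever the spectrum of $H_k$ leaves $[1-\delta,1+\delta]$. For small $\alpha$, the hypotheses of (2) then hold surely. Part (b) is unaffected, because the safeguard is inactive on the event in (a). So (2) is attained up to a factor that does not depend on $\alpha$, $\kappa$ or $M$.

Theorem 1 holds $B$ and $\delta$ fixed. The next two theorems identify their roles. We call the matrices *admissible* if $0\prec h_1I\preccurlyeq H_k\preccurlyeq h_2I$ and $H_k=H_{tB}$ whenever $tB\le k<(t+1)B$.

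**Theorem 2 (Upper bounds).** *Let Assumption 1 hold with admissible matrices, $h_2/h_1\le\rho$ and $0<\alpha\le1/(Lh_2)$. Define $\mathcal N$ by (3), and put $V_0=\|\theta_0-\theta^*\|^2+\delta^2(F(\theta_0)-F^*)/c$. There is a constant $C$, depending only on $\rho$, such that for every $K\ge1$,*

$$
\mathbb E\|\theta_K-\theta^*\|^2\le Ce^{-\alpha hcK/C}\,V_0+C\,\frac{\mathcal N}c, \tag{6}
$$

$$
\frac1K\sum_{k<K}\mathbb E(F(\theta_k)-F^*)\le\frac{CV_0}{\alpha hK}+C\mathcal N, \tag{7}
$$

$$
\mathbb E(F(\theta_K)-F^*)\le Ce^{-\alpha hcK/C}(F(\theta_0)-F^*)+C\,\frac Mc\min\Bigl\{\alpha hL,\frac1B\Bigr\}+C\alpha hM\log(2\kappa). \tag{8}
$$

*Proof.* See Appendix A.2. ∎

**Theorem 3 (Matching lower bound).** *Fix $0<c\le L$, $0<h_1\le h_2$, $M>0$, an integer $B\ge1$ and $0<\alpha\le1/(Lh_2)$. There are admissible matrices and a quadratic problem of the form (5), with $d\le2$ and satisfying Assumption 1, for which*

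$$
\liminf_{K\to\infty}\mathbb E\|\theta_K-\theta^*\|^2\ge\frac{\mathcal N}{13000\,c}
\qquad\text{and}\qquad
\liminf_{K\to\infty}\mathbb E(F(\theta_K)-F^*)\ge\frac{\mathcal N}{26000}.
$$

*Proof.* See Appendix A.3. ∎

**Remark 2.** The floor $\mathcal N$ has the SGD order $\alpha hM$ exactly when

$$
\delta^2\min\{\kappa,\ 1/(\alpha hcB)\}=O(1).
$$

For $B=1$ this says that $\delta=O(\kappa^{-1/2})$. The condition $\delta<1/\kappa$ of Liu and Owen can therefore be relaxed that far, and no further, if one wants an SGD-sized floor. Under the conditions of their Theorem 4.2 we have $\alpha h\le c/L^2$, and so $\mathcal N/c\le2\alpha hM/c\le2M/L^2$.

**Remark 3.** Take $\alpha hL$ and $\delta$ of order one, and $B\le\kappa$. The floor in (2) has order $M/c$, while $\mathcal N$ has order $M/(cB)$. In the worst case, holding the matrix fixed for $B$ steps is worth as much as multiplying an MC sample size by $B$. For an RQMC variance of order $n^{-3}$, the corresponding multiple is $B^{1/3}$.

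## 5 Examples

### 5.1 An asymmetric well

This is the problem of Theorem 1. Write $\theta=(x,p,q)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. Fix a small $\varepsilon>0$, put $\ell=\varepsilon\sqrt\alpha$, and let

$$
F(x,p,q)=\tfrac12\|x\|^2+\phi(p)+\tfrac c2q^2,\qquad
\phi'(p)=\frac{3p+\sqrt{p^2+\ell^2}-\ell}4,\qquad\phi(0)=0. \tag{9}
$$

Then

$$
\phi''(p)=\frac34+\frac{p}{4\sqrt{p^2+\ell^2}}\in\Bigl(\frac12,1\Bigr),\qquad|\phi'''|\le\frac1{4\ell},
$$

and $\theta^*=0$. The noise is

$$
e_k=(\xi_k,\ \varepsilon\zeta_k,\ \varepsilon\zeta_k), \tag{10}
$$

where $\zeta_k$ and the coordinates of $\sqrt{d-2}\,\xi_k$ are independent uniform signs.

Informally, the mechanism is as follows. The noise in $x$ dominates every pair, so $H_k$ stays near $I$ and never learns the small curvature $c$. The coordinates $p$ and $q$ share their noise, which gives $H_k$ a small $(q,p)$ entry. That entry is approximately a positive multiple of $2-\phi''(p)$. The gradient $\phi'(p)$ averages to nearly zero, but $(2-\phi''(p))\phi'(p)$ has a negative average because the well is asymmetric. This pushes $q$ in one direction, against a restoring force of only $cq$.

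### 5.2 A quadratic in two variables

This example supplies the second term of $\mathcal N$ in Theorem 3. In units where $\alpha=h=1$, take

$$
F(p,q)=\tfrac12(\lambda p^2+cq^2),\qquad\lambda=\min\{L,1/(2B)\},\qquad e_k=(\sqrt M\zeta_k,0).
$$

Let $p^\circ_0=0$ and $p^\circ_{k+1}=(1-\lambda)p_k^\circ-\sqrt M\zeta_k$, which is the path that SGD would follow. Put $\beta=\delta/10$. For $tB\le k<(t+1)B$, set

$$
H_k=\begin{pmatrix}1&-\beta\varsigma_k\\-\beta\varsigma_k&1\end{pmatrix},\qquad\varsigma_k=\operatorname{sign}(p^\circ_{tB}). \tag{11}
$$

As $p$ relaxes toward zero from either side, it pushes $q$ upward. The proof bounds $\mathbb Eq_k$ from below, so averaging the iterates does not remove this error.

## 6 Discussion

The condition number in (2) reflects actual behavior of stochastic L-BFGS. In the example of Section 5.1, more accurate Hessian samples cannot help, because the pairs are already exact. By (3), the worst case is reduced by a smaller gradient variance, which RQMC can provide, and by less frequent or smaller changes to $H_k$.

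Our results have three limitations. First, they concern constant step sizes, as does (2), and do not cover line searches. Second, Theorem 1 is a worst-case statement. Its constants are small, and its objective depends on $\alpha$ through a large third derivative, which Assumption 1 allows. Third, the sharp dependence on $\delta$ and $B$ is proved for admissible matrices with bounded $h_2/h_1$. We have not shown that L-BFGS itself attains that dependence, nor determined the sharp growth in $h_2/h_1$.

## A Proofs of the main theorems

### A.1 Proof of Theorem 1

In this section, $C$ and the constants in $O(\cdot)$ depend only on $m$ and $B$. We first expand the L-BFGS matrix, with blocks labeled by $x$, $p$ and $q$.

**Lemma 1.** *Let $H$ be formed from at most $m$ pairs*

$$
s_j=(u_j,v_j,w_j),\qquad y_j=(u_j,a_jv_j,cw_j),
$$

*where $1/2\le\|u_j\|\le2B$, $|v_j|,|w_j|\le\eta\le1$ and $a_j,c\in(0,1]$. Let $U$ have columns $u_j$, let $A=\operatorname{diag}(a_j)$, and let $P$ be the inverse of the upper triangle of $U^\top U$. Then*

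$$
\gamma,\ H_{pp},\ H_{qq}=1+O(\eta^2),\qquad H_{xx}=\gamma I+U\,O(\eta^2)\,U^\top,\qquad H_{xp},\ H_{xq}=U\,O(\eta),
$$

*and*

$$
H_{qp}=w^\top(P+P^\top)v-w^\top P^\top Av+O(\eta^4+c\eta^2). \tag{12}
$$

*In particular, $H_{qp}=O(\eta^2)$ and $\|H-I\|=O(\eta)$.*

*Proof.* Both $S^\top Y$ and $Y^\top Y$ equal $U^\top U+O(\eta^2)$, and their diagonal entries are at least $1/4$. Hence $\gamma=1+O(\eta^2)$. The triangular matrices $R$ and $P^{-1}$ have bounded entries and diagonals at least $1/4$. Their inverses are therefore bounded, and $R^{-1}=P+O(\eta^2)$.

Also $D+\gamma Y^\top Y=P^{-1}+P^{-\top}+O(\eta^2)$. Substituting in (4) gives

$$
H-\gamma I=S\bigl(P+P^\top+O(\eta^2)\bigr)S^\top-S\bigl(P^\top+O(\eta^2)\bigr)Y^\top-Y\bigl(P+O(\eta^2)\bigr)S^\top .
$$

The block rows of $S$ are $U,v^\top,w^\top$, and those of $Y$ are $U,v^\top A,cw^\top$. Reading off the blocks proves each claim. ∎

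We now prove the theorem for the problem (9)–(10), which has $M=1+2\varepsilon^2$. Other values of $M$ follow on replacing $F(\theta)$ by $t^2F(\theta/t)$ and $e_k$ by $te_k$. This multiplies the iterates by $t$ and leaves every $H_k$ unchanged.

Choose $\varepsilon$ sufficiently small in terms of $m$, $B$ and $\delta$. Assume that $\alpha\le\alpha_0=\varepsilon^8$ and $c\le\varepsilon\alpha/2$, and set $K=\lfloor\varepsilon/(\alpha c)\rfloor$. Then

$$
\varepsilon/2\le\alpha cK\le\varepsilon,\qquad\alpha^{-2}\le K\le\kappa^2,\qquad\varepsilon\alpha\le\varepsilon^4\ell. \tag{13}
$$

**Step 1: near orthogonality.** Consider the condition

$$
|\xi_k^\top x_i|\le\alpha^2\|x_i\|\quad\text{for all }i\le k. \tag{14}
$$

Given the past, Hoeffding's inequality shows that it fails at a step $k<K$ with probability at most $2Ke^{-(d-2)\alpha^4/2}\le2K\kappa^{-6}<1$.

Define a modified process as follows. Whenever (14) fails, replace $\xi_k$ by the first normalized sign vector, in some fixed order, that satisfies it. The modified and original processes agree through $\theta_K$ with probability at least $1-2K^2\kappa^{-6}\ge1-1/\kappa$.

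Steps 2 to 5 concern the modified process. In it, (14) always holds, $\|\xi_k\|=1$, and each $\zeta_k$ is still a uniform sign independent of the past.

**Step 2: pathwise bounds.** Let $\Delta_k=(\theta_{k+1}-\theta_k)/\alpha$. We claim that

$$
\|x_k\|^2\le\alpha,\qquad|p_k|\le4\varepsilon,\qquad c|q_k|\le6\varepsilon^2\qquad(k\le K), \tag{15}
$$

$$
\|\Delta_k^x+\xi_k\|\le\varepsilon,\qquad|x_k^\top\Delta_k^x|\le2\alpha,\qquad|\Delta^p_k|,|\Delta^q_k|\le6\varepsilon\qquad(k<K). \tag{16}
$$

The bounds (15) hold at $k=0$. Suppose that (15) holds through index $k<K$ and that (16) holds before $k$.

Scaling a pair does not change the BFGS update, so we divide each pair by $\alpha$. Then

$$
s_j=\sum_i\omega_{ji}\Delta_i,\qquad\omega_{ji}=\Bigl(1-\frac{|i-jB+1|}B\Bigr)_+,\qquad\sum_i\omega_{ji}=B.
$$

The pairs in use at step $k$ involve only indices $k-W<i<k$, where $W=(m+2)B$. They have the form in Lemma 1 with $\eta=6B\varepsilon$. For either version of $y_j$, the number $a_j$ is the value of $\phi''$ at a point in the convex hull of $p_{k-W},\dots,p_k$.

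For $i<i'<k$, write $\xi_i=(\xi_i+\Delta_i^x)-(x_{i+1}-x_i)/\alpha$. Then (14)–(16) give $|\xi_i^\top\xi_{i'}|\le\varepsilon+2\alpha$. Consequently

$$
U^\top U=\Gamma+O(\varepsilon),\qquad\text{where }\ \Gamma_{jj'}=\sum_i\omega_{ji}\omega_{j'i}. \tag{17}
$$

Since $1\le\Gamma_{jj}\le B$, Lemma 1 applies. If there are no pairs yet, its conclusions hold with $U$ empty and $\gamma=1$.

For $k-W<i<k$, we have

$$
|x_k^\top\Delta_i^x|\le|x_i^\top\Delta_i^x|+2\|x_k-x_i\|=O(\alpha),
$$

and (14) gives $|\xi_k^\top\Delta_i^x|\le2\alpha$. Thus $U^\top x_k$ and $U^\top\xi_k$ are both $O(\alpha)$. Applying $H=H_k$ to the sampled gradient now gives

$$
\Delta_k^x=-\gamma(x_k+\xi_k)+U\,O(\varepsilon^2), \tag{18}
$$

$$
\Delta_k^p=-H_{pp}\,\phi'(p_k)-H_{pq}\,cq_k-\varepsilon(H_{pp}+H_{pq})\zeta_k+O(\varepsilon\alpha), \tag{19}
$$

$$
\Delta_k^q=-H_{qp}\,\phi'(p_k)-H_{qq}\,cq_k-\varepsilon(H_{qp}+H_{qq})\zeta_k+O(\varepsilon\alpha). \tag{20}
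$$

It follows that

$$
\Delta_k^x+\xi_k=O(\varepsilon^2),\qquad x_k^\top\Delta_k^x=-\|x_k\|^2+O(\varepsilon^2\alpha),
$$

$$
\Delta_k^p=-\phi'(p_k)-\varepsilon\zeta_k+O(\varepsilon^3),\qquad\Delta_k^q=-\varepsilon\zeta_k+O(\varepsilon^2). \tag{21}
$$

For small $\varepsilon$, these imply (16) at $k$. Since $\phi'(p)/p\in[1/2,1]$, they also imply

$$
\|x_{k+1}\|^2\le(1-2\alpha)\|x_k\|^2+2\alpha^2,\qquad|p_{k+1}|\le(1-\alpha/2)|p_k|+2\alpha\varepsilon,\qquad c|q_{k+1}|\le6\varepsilon\,\alpha cK.
$$

This proves (15) at $k+1$ and completes the induction. Lemma 1 then gives $\|H_k-I\|=O(\varepsilon)\le\delta$ for all $k<K$. Together with Step 1, this proves part (a).

**Step 3: second moments.** Let $p_*$ and $q_*$ be the maxima over $k\le K$ of $(\mathbb Ep_k^2)^{1/2}$ and $(\mathbb Eq_k^2)^{1/2}$. The terms containing $\zeta_k$ in (19) and (20) are martingale differences. Summing (20) therefore gives

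$$
q_*\le C\alpha K(\varepsilon^2p_*+cq_*+\varepsilon\alpha)+C\varepsilon\alpha\sqrt K.
$$

By (13), we may absorb the term in $cq_*$ on the left to get

$$
q_*\le C\alpha K\varepsilon^2(p_*+\ell),\qquad cq_*\le C\varepsilon^3(p_*+\ell).
$$

Equation (19) has the form $p_{k+1}=(1-\alpha\lambda_k)p_k-\alpha\varepsilon\beta_k\zeta_k+\alpha r_k$. Here $\lambda_k\in[1/3,2]$ and $\beta_k=1+O(\varepsilon^2)$ are determined by the past, and $|r_k|\le C(\varepsilon^2c|q_k|+\varepsilon\alpha)$. Using $(X+Y)^2\le(1+\alpha/3)X^2+(1+3/\alpha)Y^2$, we obtain

$$
\mathbb Ep_{k+1}^2\le(1-\alpha/3)\,\mathbb Ep_k^2+8\alpha\ell^2+4\alpha\,\mathbb Er_k^2.
$$

Hence $p_*\le C(\ell+\varepsilon^2cq_*)$. Combining the bounds on $p_*$ and $q_*$ yields

$$
p_*\le C\ell,\qquad q_*\le C\alpha K\varepsilon^2\ell,\qquad cq_*\le C\varepsilon^3\ell. \tag{22}
$$

We can therefore rewrite (19) as

$$
p_{k+1}=p_k-\alpha\phi'(p_k)-\alpha\varepsilon\beta_k\zeta_k+\alpha\tilde r_k,\qquad(\mathbb E\tilde r_k^2)^{1/2}\le C\varepsilon^2\ell. \tag{23}
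$$

**Step 4: the effect of asymmetry.** Summing (23) and taking expectations gives

$$
\Bigl|\frac1K\sum_{k<K}\mathbb E\phi'(p_k)\Bigr|\le\frac{p_*}{\alpha K}+C\varepsilon^2\ell\le C\varepsilon^2\ell. \tag{24}
$$

Next we show that $|p_k|$ has order $\ell$ on average. A linear combination $Z$ of independent signs satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, so Hölder's inequality gives

$$
\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}. \tag{25}
$$

Sum (23) over $J=\lceil1/\alpha\rceil$ consecutive steps starting at $k$. By (25), $\alpha\varepsilon\sum_i\zeta_i$ has mean absolute value at least $\ell/\sqrt3$. The sums involving $\tilde r_i$ and the martingale differences $(\beta_i-1)\zeta_i$ contribute $O(\varepsilon^2\ell)$ in root mean square. Hence

$$
\frac\ell2\le\mathbb E|p_k|+\mathbb E|p_{k+J}|+\alpha\sum_{i=k}^{k+J-1}\mathbb E|p_i|.
$$

Sum this over $0\le k<K-J$. Because $\alpha J\le2$ and $J\le K/2$, we get $K^{-1}\sum_{k<K}\mathbb E|p_k|\ge\ell/16$.

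Now define $\psi(p)=(2-\phi''(p))\phi'(p)$. Since $p\phi'(p)\ge p^2/2$,

$$
\psi(p)=\frac54\phi'(p)-\frac{p\,\phi'(p)}{4\sqrt{p^2+\ell^2}}\le\frac54\phi'(p)-\frac{p^2}{8(|p|+\ell)}.
$$

The function $t\mapsto t^2/(t+\ell)$ is convex and increasing on $[0,\infty)$. Jensen's inequality and (24) give

$$
\frac1K\sum_{k<K}\mathbb E\psi(p_k)\le C\varepsilon^2\ell-\frac\ell{2176}\le-\frac\ell{3000}. \tag{26}
$$

**Step 5: the drift.** Let $W\le k<K$, so that the memory is full. For the pairs in use, put $\sigma_j=\sum_i\omega_{ji}\zeta_i$. The vector $\sigma$ is bounded and is independent of $p_{k-W}$.

Let $R_0$ be the upper triangle of $\Gamma$. Then $R_0+R_0^\top=\Gamma+\operatorname{diag}(\Gamma)$ is positive definite. So is $R_0^{-1}+R_0^{-\top}=R_0^{-\top}(R_0+R_0^\top)R_0^{-1}$. Therefore

$$
\mu=\mathbb E(\sigma^\top R_0^{-1}\sigma)>0.
$$

The weights are invariant under shifts by $B$, so $\mu$ depends only on $m$ and $B$.

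For $k-W\le i\le k$, we have $|p_i-p_k|=O(\varepsilon\alpha)$. Equations (17) and (21), with the bound on $\phi'''$, then give

$$
v=-\varepsilon\sigma+O(\varepsilon^3+|p_k|),\qquad w=-\varepsilon\sigma+O(\varepsilon^2),
$$

$$
P=R_0^{-1}+O(\varepsilon),\qquad a_j=\phi''(p_{k-W})+O(\sqrt\alpha).
$$

Substituting in (12), we find

$$
H_{qp}=\varepsilon^2\bigl(2-\phi''(p_{k-W})\bigr)\,\sigma^\top R_0^{-1}\sigma+O(\varepsilon^3+\varepsilon|p_k|).
$$

Multiply by $\phi'(p_k)$, and use $\phi'(p_k)=\phi'(p_{k-W})+O(\varepsilon\alpha)$ in the leading term. By independence and (22),

$$
\mathbb E\bigl(H_{qp}\phi'(p_k)\bigr)=\varepsilon^2\mu\,\mathbb E\psi(p_{k-W})+O(\varepsilon^3\ell+\varepsilon\ell^2+\varepsilon^3\alpha).
$$

The last error term is $O(\varepsilon^3\ell)$.

Now sum (20) and take expectations. The first $W$ steps and the shift of index contribute $O(\alpha\varepsilon^2\ell)$, which is $O(\alpha K\varepsilon^3\ell)$. Using (13), (22) and (26),

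$$
\mathbb Eq_K=-\alpha\varepsilon^2\mu\sum_{k<K}\mathbb E\psi(p_k)+O(\alpha K\varepsilon^3\ell)\ge\frac{\mu}{6000}\,\alpha K\varepsilon^2\ell. \tag{27}
$$

**Step 6: conclusion.** By the Paley–Zygmund inequality, (22) and (27),

$$
\Pr\Bigl(|q_K|\ge\tfrac12\mathbb E|q_K|\Bigr)\ge\frac{(\mathbb E|q_K|)^2}{4q_*^2}\ge2\pi_0
$$

for some $\pi_0>0$ depending only on $m$ and $B$. On this event, (13) gives

$$
F(\theta_K)\ge\tfrac c2q_K^2\ge\varepsilon^6\ell^2/(Cc)=\varepsilon^8\alpha\kappa/C.
$$

If $1/\kappa\le\pi_0$, then with probability at least $\pi_0$ this event occurs and the two processes agree. Take $a=\min\{\varepsilon/2,\ \pi_0,\ \varepsilon^8/(2C)\}$. Then $\kappa\ge1/(a\alpha)$ implies both restrictions placed on $c$, and part (b) follows because $M\le2$.

For SGD, the three blocks evolve separately, and their noiseless steps contract toward zero by factors at most $1-\alpha$, $1-\alpha/2$ and $1-\alpha c$. Hence $\mathbb E\|x_k\|^2\le\alpha$, $\mathbb Ep_k^2\le2\alpha\varepsilon^2$ and $c\,\mathbb Eq_k^2\le\alpha\varepsilon^2$. So $\mathbb EF(\theta_k)\le\alpha(1+3\varepsilon^2)/2\le\alpha M$, which is part (c). ∎

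### A.2 Proof of Theorem 2

Replace $F$, $e_k$ and $H_k$ by $\alpha hF$, $\alpha he_k$ and $H_k/h$. This lets us assume that $\alpha=h=1$, so that $h_1=1-\delta\ge1/\rho$, $h_2=1+\delta$ and $Lh_2\le1$. We also take $\theta^*=0$ and $F^*=0$. In this section, constants $C$ depend only on $\rho$.

For a matrix $H$ with $h_1I\preccurlyeq H\preccurlyeq h_2I$, define $|u|_H^2=u^\top H^{-1}u$ and $T\theta=\theta-H\nabla F(\theta)$. Because $Lh_2\le1$, cocoercivity of $\nabla F$ makes $T$ nonexpansive in $|\cdot|_H$. Define the envelopes

$$
\Phi_s^H(\theta)=\min_w\Bigl\{F(w)+\frac{|\theta-w|_H^2}{2s}\Bigr\}\quad(s>0),\qquad\Phi_0^H=F.
$$

**Lemma 2.** *If $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le M$, then for $s\ge0$,*

$$
\mathbb E\,\Phi_s^H(T\theta-He)\le\Phi_{s+1}^H(\theta)+M\min\{2L,1/s\}.
$$

*Proof.* Smoothness and convexity give, for every $w$,

$$
F(T\theta)+\tfrac12|T\theta-w|_H^2\le F(w)+\tfrac12|\theta-w|_H^2.
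$$

Use the comparison point $(sw+T\theta)/(s+1)$ in the definition of $\Phi^H_s(T\theta)$. Then

$$
\Phi_s^H(T\theta)\le\frac{sF(w)+F(T\theta)}{s+1}+\frac{s\,|T\theta-w|_H^2}{2(s+1)^2}\le F(w)+\frac{|\theta-w|_H^2}{2(s+1)}.
$$

Minimizing over $w$ gives $\Phi_s^H(T\theta)\le\Phi_{s+1}^H(\theta)$.

Now let $w$ attain the minimum in $\Phi_s^H(T\theta)$, with $w=T\theta$ if $s=0$. At the point $T\theta-He$, the comparison point $w-He$ increases the expected value by at most $Lh_2^2M/2$. For $s>0$, the comparison point $w$ increases it by at most $h_2M/(2s)$. Since $h_2\le2$, the lemma follows. ∎

We choose a block size $b$, a noise level $N$ and a potential $\Phi$ in one of two ways.

- If $L\le1/B$, take $b=1$, $N=LM$ and $\Phi=F$.
- If $L>1/B$, take $b=\min\{B,\lfloor1/c\rfloor\}$, $N=M/b$ and $\Phi=\Phi_r^I$, where $r=h_1b/2$.

In both cases $cb\le1$, $0\le\Phi\le F$ and

$$
N\le M\min\{L,1/B\}+2cM. \tag{28}
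$$

Divide each run of $B$ steps into blocks with lengths in $[b,2b)$. The matrix is constant on each block. In the next lemma, and through (33), we condition on the start of one block. We denote its matrix by $H$ and relabel its iterates as $\theta_0,\dots,\theta_\nu$. Put $\Delta=\theta_\nu-\theta_0$.

**Lemma 3.** *There is a vector $G$, determined by $\theta_0$, such that*

$$
\mathbb E\Phi(\theta_\nu)\le\Phi(\theta_0)-\tfrac14h_1b\|G\|^2+CbN, \tag{29}
$$

$$
c\,\Phi(\theta_0)\le2\|G\|^2,\qquad h_1b\|G\|\le\|\theta_0\|, \tag{30}
$$

$$
\|\mathbb E\Delta\|^2\le Cb^2(\|G\|^2+N),\qquad\mathbb E\|\Delta\|^2\le C(b^2\|G\|^2+bM). \tag{31}
$$

*Proof.* In the first case, $\nu=1$ and we take $G=\nabla F(\theta_0)$. Smoothness gives $\mathbb EF(\theta_1)\le F(\theta_0)-h_1\|G\|^2/2+2LM$. The other claims follow from $2cF(\theta_0)\le\|G\|^2$, $\|G\|\le L\|\theta_0\|$ and $\Delta=-H(G+e_0)$.

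In the second case, let $w$ attain the minimum in $\Phi^I_{2r}(\theta_0)$, and take $G=\nabla F(w)=(\theta_0-w)/(2r)$. Comparing norms gives $\Phi_r^I\le\Phi^H_{r/h_2}$, and $\Phi_s^H\le\Phi^I_{2r}$ for $s\ge b$. Applying Lemma 2 a total of $\nu$ times, we get

$$
\mathbb E\Phi(\theta_\nu)\le\Phi^H_{r/h_2+\nu}(\theta_0)+\nu Mh_2/r\le\Phi_{2r}^I(\theta_0)+CM.
$$

Here $\Phi^I_{2r}(\theta_0)=F(w)+r\|G\|^2$. Bounding $F$ below by its tangent at $w$ gives $\Phi(\theta_0)\ge F(w)+\frac32r\|G\|^2$. This proves (29).

Since $F\ge0$, we have

$$
\Phi(\theta_0)\le2\Phi_{2r}^I(\theta_0)\le(1/c+2r)\|G\|^2\le2\|G\|^2/c.
$$

Also $r\|G\|^2\le\Phi_{2r}^I(\theta_0)\le\|\theta_0\|^2/(4r)$. These two facts prove (30).

Finally, nonexpansiveness of $T$ gives

$$
\mathbb E|\theta_\nu-T^\nu w|_H^2\le|\theta_0-w|_H^2+2\nu M,\qquad|T^\nu w-w|_H\le\nu|HG|_H.
$$

Together with $\theta_0-w=2rG$, these prove the second bound in (31). The first follows from it, because $bM=b^2N$. ∎

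We now prove the theorem. For $g=\nabla F(\theta)$, we have $g^\top Hg\le\|g\|^2/L\le\theta^\top g$ and $\theta^\top g\ge F(\theta)+c\|\theta\|^2/2$. Therefore, within a block,

$$
\mathbb E|\theta_{k+1}|_H^2\le(1-ch_1/2)\,\mathbb E|\theta_k|_H^2-\mathbb EF(\theta_k)+2M. \tag{32}
$$

Since $c\nu\le2$, we have $1/4\le(1-ch_1/2)^\nu\le1-ch_1b/4$. Write $\Sigma=\sum_{k<\nu}\mathbb EF(\theta_k)$. Iterating (32) gives

$$
\mathbb E|\theta_\nu|_H^2-|\theta_0|_H^2\le-\frac{cb}{4\rho}\|\theta_0\|^2-\frac\Sigma4+4bM.
$$

Passing to the Euclidean norm adds

$$
2\theta_0^\top(I-H^{-1})\,\mathbb E\Delta+\mathbb E\bigl(\Delta^\top(I-H^{-1})\Delta\bigr)
$$

to the left side. We have $\|I-H^{-1}\|\le\rho\delta$. By (30) and (31), the added terms are therefore at most $C\delta b\|\theta_0\|(\|G\|+\sqrt N)+CbM$. Young's inequality now gives a constant $C_1$ such that

$$
\mathbb E\|\theta_\nu\|^2\le\Bigl(1-\frac{cb}{8\rho}\Bigr)\|\theta_0\|^2-\frac\Sigma4+\frac{C_1\delta^2b}c(\|G\|^2+N)+CbM.
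$$

Set $V(\theta)=\|\theta\|^2+\tau\Phi(\theta)$ with $\tau=8C_1\delta^2/(h_1c)$, and add $\tau$ times (29). Half of the negative term in $\|G\|^2$ cancels the positive one, and we apply (30) to the other half. Using (28), the result is

$$
\mathbb EV(\theta_\nu)+\frac\Sigma4\le\Bigl(1-\frac{cb}{16\rho}\Bigr)V(\theta_0)+Cb\,\mathcal N. \tag{33}
$$

Return to the original indexing, and note that $V(\theta_0)\le CV_0$. Iterating (33) proves (6) at the start of each block. Within a block that starts at $k$, (32) gives $\mathbb E\|\theta_K\|^2\le\rho\,\mathbb E\|\theta_k\|^2+CM/c$. Since $c(K-k)\le2$, this proves (6) for all $K$.

Summing (33) over blocks gives $\sum_{k<K}\mathbb EF(\theta_k)\le CV_0+C(K+2b)\mathcal N$. This proves (7) for $K\ge b$. For $K<b$, sum (32) directly.

It remains to prove (8). By (29) and (30), at each block start $k$,

$$
\mathbb E\Phi(\theta_k)\le e^{-ck/C}F(\theta_0)+CN/c. \tag{34}
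$$

In the first case $\Phi=F$ and $b=1$, so (8) follows. In the second case, note that $\sum_{s=0}^{2b}\min\{2L,1/s\}\le C\log(2\kappa)$. For $j$ steps within a block that starts at $k$, Lemma 2 thus gives

$$
\mathbb EF(\theta_{k+j})\le\mathbb E\Phi_j^{H_k}(\theta_k)+CM\log(2\kappa).
$$

Apply this to the block containing $K$, using $\Phi_j^H\le F$. If that is not the first block, apply it also to the whole preceding block, using $\Phi_j^H\le\Phi$ for $j\ge b$. These blocks cover at most $4/c$ steps, so (28) and (34) give (8). ∎

### A.3 Proof of Theorem 3

We keep the normalization $\alpha=h=1$ and start at $\theta_0=\theta^*=0$. By strong convexity, it suffices to prove the bound on the mean squared error.

First take $d=1$, $F(q)=cq^2/2$, $H_k=1$ and $e_k=\sqrt M\zeta_k$. Then

$$
\mathbb Eq_k^2\to\frac M{c(2-c)}\ge\frac M{2c}. \tag{35}
$$

If $c>1/(2B)$, then $\mathcal N\le3M$ and we are done.

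Otherwise use the example of Section 5.2, where now $c\le\lambda\le L$. The matrices (11) are admissible, and the iteration is

$$
p_{k+1}=(1-\lambda)p_k-\sqrt M\zeta_k+\beta\varsigma_kcq_k,\qquad q_{k+1}=(1-c)q_k+\beta\varsigma_k(\lambda p_k+\sqrt M\zeta_k).
$$

Fix any horizon, and let $q_*$ be the largest root mean square of $q_k$ up to it. The first recursion shows that $p_k-p_k^\circ$ has root mean square at most $\beta cq_*/\lambda$. Also $\mathbb E(p_k^\circ)^2\le M/\lambda$. Since the $\varsigma_k\zeta_k$ are martingale differences, the second recursion gives

$$
q_*\le\frac\beta c\bigl(\sqrt{\lambda M}+\beta cq_*\bigr)+\beta\sqrt{M/c}.
$$

As $c\le\lambda$ and $\beta\le1/10$, it follows that $q_*\le3\beta\sqrt{\lambda M}/c$, whatever the horizon.

The variance of $p_k^\circ$ tends to $M/(\lambda(2-\lambda))$. By (25), $\mathbb E|p_k^\circ|\ge\frac13\sqrt{M/\lambda}$ for large $k$. For large $t$ and $tB\le k<(t+1)B$, the bound $\lambda B\le1/2$ then gives

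$$
\mathbb E(\varsigma_kp_k^\circ)=(1-\lambda)^{k-tB}\,\mathbb E|p^\circ_{tB}|\ge\tfrac16\sqrt{M/\lambda}.
$$

Hence, for all large $k$,

$$
\mathbb Eq_{k+1}\ge(1-c)\,\mathbb Eq_k+\beta\sqrt{\lambda M}\bigl(\tfrac16-3\beta^2\bigr)\ge(1-c)\,\mathbb Eq_k+\tfrac18\beta\sqrt{\lambda M}.
$$

So $\liminf_k\mathbb Eq_k\ge\delta\sqrt{\lambda M}/(80c)$. Because $\lambda\ge\frac12\min\{L,1/B\}$, we conclude that

$$
\liminf_{k\to\infty}\mathbb E\|\theta_k\|^2\ge\frac{\delta^2M\min\{L,1/B\}}{12800\,c^2}. \tag{36}
$$

The larger of the lower bounds in (35) and (36) is at least $\mathcal N/(12802\,c)$. Choosing the corresponding example completes the proof. ∎
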